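\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\slow}{\underline{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dual}[2]{\|#1\|^{*}_{#2}}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\tauhat}{\widehat\tau_n}
\newcommand{\ellhat}{\widehat\ell}

\title{Kernel-based off-policy estimation without operator concentration:\\
An elementary proof of instance optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mou, Ding, Wainwright and Bartlett showed that under-smoothed kernel ridge
regression estimates a linear functional from observational data at the local
minimax rate, with no overlap assumption. Their analysis rests on an operator
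Bernstein inequality and on the empirical process inequalities of Talagrand
and Adamczak. We give a short proof that needs none of the three. The error
depends on the empirical covariance only through a few directions, and one pass
through the sample controls any given direction using a scalar Chernoff bound.
We recover the lower bound and the matching homoskedastic upper bound, with the
same sample size condition and remainder term. The same argument gives the
heteroskedastic extension, under a sample size condition that the original
proof needs but the original statement omits. An example shows that the
extension fails without it.
\end{abstract}

\section{Introduction}

Many problems in causal inference and contextual bandits ask for a linear
functional of a regression function, given data collected under some other
policy. When that policy covers the relevant actions poorly, the
semi-parametric efficiency bound can be infinite. The main result of Mou, Ding,
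Wainwright and Bartlett~\cite{MDWB23} identifies what replaces it. The local
minimax risk is bounded below by a modulus of continuity, and over a ball in a
reproducing kernel Hilbert space (RKHS), a ridge regression estimator attains
this bound up to a universal constant and a higher-order term.

The difficulty lies in the upper bound. The regularization parameter is only of
order $1/n$, and the empirical covariance must be compared with its population
version at this small scale. The proof in~\cite{MDWB23} compares them in
operator norm, using Minsker's dimension-free Bernstein
inequality~\cite{Min17}, which rests on Lieb's concavity theorem. It treats the
other sources of error with the inequalities of Talagrand~\cite{Tal96} and
Adamczak~\cite{Ada08}.

\subsection{Our contributions}

\begin{itemize}
\item First, we prove the upper bound~\cite[Theorem 2]{MDWB23} by elementary
means. Operator concentration is replaced by a bound in one direction
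(Lemma~\ref{lem:direction}), proved from scratch in half a page. The only
probabilistic results that this proof imports are the scalar Bernstein and
bounded differences inequalities.
\item Second, the estimate behind that proof allows weights, so the
heteroskedastic bound~\cite[Theorem 3]{MDWB23} needs no second analysis of
ridge regression. We also correct its sample size requirement.
\item Third, we include a direct proof of the lower
bound~\cite[Theorem 1]{MDWB23}, one term of which was originally quoted
from~\cite{MWB22}. The whole optimality result is thus proved here.
\end{itemize}

\paragraph{Notation:} We write $a\lesssim b$ if $a\le Cb$ for a universal
constant $C$. The letter $c$ denotes a sufficiently large universal constant.
For a failure probability $\delta$, we set $L:=\log(1/\delta)$. The Orlicz norm
is $\|Z\|_{\psi_1}:=\inf\{s>0:\E e^{|Z|/s}\le2\}$.

\subsection{Related work}

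\paragraph{Linear functionals and ridge regression:}
Donoho~\cite{Don94} related moduli of continuity to linear estimators in fixed
design. Hirshberg, Maleki and Zubizarreta~\cite{HMZ19} analyzed the minimax
linear estimator in random design under strict overlap, through its equivalence
with kernel ridge regression. Our split of the ridge error into bias and noise
is the standard one, also used in~\cite{MDWB23}. The lower bound follows the
two-point strategy of~\cite{MDWB23,MWB22}.

\paragraph{Avoiding matrix concentration:}
Mourtada and Rosasco~\cite{MR22} bound the expected prediction risk of ridge
regression by a leave-one-out argument. Cohen et al.~\cite{CKPPR14} bound the
expectation of a fixed quadratic form of an inverse sampled matrix, which is
the closest statement to Lemma~\ref{lem:direction} that we know. Both arguments
measure the leverage of an observation against the regularizer alone. In the
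notation below, this gives universal constants when $n\gtrsim\kappa^2/\rho$,
that is, when the signal-to-noise ratio $\kappa R/\sbar$ is bounded. The
theorem of~\cite{MDWB23} has no such restriction, and requires exponential
tails.

\paragraph{Iterative dual certificates:}
Representing a fixed vector by repeatedly correcting a residual with fresh
samples is the golfing scheme of Gross~\cite{Gro11}; see also~\cite{CP11}.
With one sample per correction, it becomes a relaxed form of the randomized
Kaczmarz iteration~\cite{SV09}. We borrow this idea. What we add is a step size
tied to a concave potential, for which the bounds on the certificate and on the
residual both telescope.

\section{Problem set-up and preview}

\subsection{Problem set-up}

We observe i.i.d.\ copies of $(X,A,Y)$, where $X\sim\xi^*$ and
$A\mid X\sim\pi(\cdot\mid X)$. Write $U=(X,A)$ and $Y=\mu^*(U)+W$. Given $U=u$,
the noise $W$ has mean zero and variance $\sigma^2(u)\le\sbar^2$. We are given
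signed measures $\omega(\cdot\mid x)$ on the action space, each of total
variation at most one. For a state $x$ and a distribution $\nu$ over states,
define
\[
\ell_x(f):=\int f(x,a)\,d\omega(a\mid x),\qquad
\ell_\nu(f):=\int\ell_x(f)\,d\nu(x),
\]
so that $|\ell_\nu(f)|\le\|f\|_\infty$. We identify $x$ with the point mass at
$x$. The target is $\tau^*:=\ell_{\xi^*}(\mu^*)$. With
$\zeta:=\ell_X(\mu^*)-\tau^*$, the risk over a function class $\F$ is governed by
\[
V_{\xi^*}^2:=\E\zeta^2\quad\text{and}\quad
V_n(\nu;\F):=\sqrt n\,\sup\Big\{\ell_\nu(f):f\in\F,\
\E\frac{f^2(U)}{\sigma^2(U)}\le\frac1{4n}\Big\}.
\]

\paragraph{Assumptions for the upper bounds:}
Let $\HH$ be an RKHS with kernel $\mathcal K$, Mercer eigenvalues
$\lambda_j>0$, and eigenfunctions $\phi_j$ that are orthonormal under the law of
$U$. As in~\cite{MDWB23}, the functions $\sqrt{\lambda_j}\phi_j$ form an
orthonormal basis of $\HH$, and we assume
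\begin{equation}\label{eq:assume}
\|\mu^*\|_\HH\le R,\qquad \mathcal K(u,u)\le\kappa^2,\qquad
\E[e^{\theta W}\mid U=u]\le e^{\theta^2\gamma^2/2}
\quad\text{for all }u\text{ and }\theta.
\end{equation}
Let $\mathbb B_R$ be the ball of radius $R$ in $\HH$, and define
\[
\rho:=\frac{\sbar^2}{R^2n},\qquad
D:=\sup_u\sum_j\frac{\lambda_j\phi_j^2(u)}{\lambda_j+\rho},\qquad
\bar V_n^2:=\sbar^2\sum_j\frac{\lambda_j\,\ell_{\xi^*}(\phi_j)^2}{\lambda_j+\rho}.
\]
We take $\sbar\le\gamma$, $n\ge2$ and $\delta\le1/2$. The first convention is
used in~\cite[Section 5.3.2]{MDWB23}; note that $\sigma\le\gamma$ always holds.
The other two are tacit there. Indeed, the sample size
condition~\eqref{eq:size} below is empty at $n=1$, and as $\delta\to1$ the
stated bounds vanish while the ridge bias does not.

\subsection{One estimator and one norm}

For a function $v$ bounded away from zero, which serves as a working variance,
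define
\begin{align*}
\muhat_v&:=\arg\min_{f\in\HH}\Big\{\frac1n\sum_{i=1}^n
\frac{(Y_i-f(U_i))^2}{v(U_i)}+\frac{\|f\|_\HH^2}{R^2n}\Big\},&
\|f\|_v^2&:=\E\frac{f^2(U)}{v(U)}+\frac{\|f\|_\HH^2}{R^2n}.
\end{align*}
This Hilbert norm is equivalent to $\|\cdot\|_\HH$. Its dual norm
$\dual{\ell}{v}:=\sup\{\ell(f):\|f\|_v\le1\}$ increases with $v$. The
quantities above have simple descriptions in these terms:
\begin{equation}\label{eq:dictionary}
\dual{\ell_{\xi^*}}{\sbar^2}=\bar V_n,\qquad
\sup_{\|f\|_{\sbar^2}\le1}\|f\|_\infty=\sbar\sqrt D,\qquad
\dual{\ell_\nu}{\sigma^2}\le2V_n(\nu;\mathbb B_R).
\end{equation}
The two identities follow from the Cauchy--Schwarz inequality, since
$\|\sum_j\beta_j\phi_j\|_{\sbar^2}^2=\sbar^{-2}\sum_j\beta_j^2(1+\rho/\lambda_j)$.
For the inequality, if $\|f\|_{\sigma^2}\le1$, then $f/(2\sqrt n)$ is feasible
in the definition of $V_n$. We make no further use of eigenfunctions.

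Our aim is therefore to show that $\ell(\muhat_v-\mu^*)$ is of order
$\dual{\ell}{v}/\sqrt n$ for each fixed functional $\ell$. The normal equations
give this with the empirical version of the dual norm. It remains to compare
the two dual norms on $\ell$, and on the $n$ evaluation functionals
$f\mapsto f(U_i)$.

\section{Main results and their consequences}

\subsection{The local minimax lower bound}

Let $\F$ be convex and symmetric. Let $\mathcal N_n$ consist of the pairs
$(\mu,\xi)$ with $\mu\in\F$, $\E(\mu-\mu^*)^2(U)\le\sbar^2/n$ and
$\chi^2(\xi\,\|\,\xi^*)\le1/n$. We write $\mathcal M_n$ for the minimax
mean-squared error in estimating $\ell_\xi(\mu)$ over $\mathcal N_n$ from $n$
observations, and $\mathcal M_n(x_0)$ for that of $\ell_{x_0}(\mu)$ with
$\xi=\xi^*$ held fixed. As in~\cite{MDWB23}, the policy $\pi$ and the variance
function are fixed, and the model allows Gaussian noise.

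\begin{theorem}[{\cite[Theorem 1]{MDWB23}}]\label{thm:lower}
Let $\mu^*\in\frac12\F$. Then $\mathcal M_n(x_0)\ge V_n^2(x_0;\F)/(64n)$. If
moreover $16\,\E\zeta^4\le n(\E\zeta^2)^2<\infty$, then
\[
\mathcal M_n\ge\frac1{128\,n}\big\{V_{\xi^*}^2+V_n^2(\xi^*;\F)\big\}.
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:lower}.

\subsection{Matching upper bounds for kernel classes}

Both procedures split the data into folds of size $n$. The states
$X_1',\dots,X_n'$ of the last fold define
$\ellhat:=\frac1n\sum_i\ell_{X_i'}$. Both bounds involve the higher-order term
\[
\mathcal H_n:=\frac Ln\big\{\kappa R+\gamma\sqrt D\log n\big\}.
\]

\subsubsection{Homoskedastic case}

The two-stage estimator is $\tauhat:=\ellhat(\muhat_{\sbar^2})$. Here
$\muhat_{\sbar^2}$ is computed on the first of two folds, and is ordinary kernel
ridge regression with parameter $\rho$.

\begin{theorem}[{\cite[Theorem 2]{MDWB23}}]\label{thm:homo}
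Assume~\eqref{eq:assume} and
\begin{equation}\label{eq:size}
\frac nD\ge c\,\frac{\gamma^2}{\sbar^2}\log\Big(\frac{nR\kappa}{\sbar\delta}\Big)\log^2n.
\end{equation}
Then with probability at least $1-\delta$,
\[
|\tauhat-\tau^*|\lesssim(V_{\xi^*}+\bar V_n)\sqrt{L/n}+\mathcal H_n.
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:homo}. When $\sigma\equiv\sbar$,
equation~\eqref{eq:dictionary} gives $\bar V_n\le2V_n(\xi^*;\mathbb B_R)$, so
the leading term matches Theorem~\ref{thm:lower}.

\subsubsection{Heteroskedastic case}

Now suppose that $\sigma\ge\slow>0$. The four-stage estimator uses one fold for
each of the following steps.
\begin{enumerate}
\item[I.] Compute the pilot estimate $\widetilde\mu:=\muhat_{\sbar^2}$.
\item[II.] Apply a procedure $\mathcal A$ to the pairs $(U_i,Z_i)$, where
$Z_i:=(Y_i-\widetilde\mu(U_i))^2$, to obtain a variance estimate $\widehat\sigma^2$.
\item[III.] Compute the weighted estimate $\muhat:=\muhat_{\widehat\sigma^2}$.
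\item[IV.] Return $\tauhat:=\ellhat(\muhat)$.
\end{enumerate}
The procedure $\mathcal A$ is called \emph{$(t,M)$-pointwise-robust} if it has
the following property at each accuracy $\varepsilon$ and failure probability
$\eta$. Given $n\ge M(\varepsilon,\eta)$ i.i.d.\ pairs $(U_i,Z_i)$ with $U_i$
distributed as $U$ and
\begin{equation}\label{eq:robust}
\big|\E[Z_i\mid U_i]-\sigma^2(U_i)\big|\le t(\varepsilon,\eta),\qquad
\|Z_i\mid U_i\|_{\psi_1}\le4\big(\gamma^2+t(\varepsilon,\eta)\big),
\end{equation}
its output at any fixed $u$ is within $\varepsilon$ of $\sigma^2(u)$ with
probability at least $1-\eta$. We use this only at
$(\varepsilon,\eta)=(\slow^2/2,\delta/(2n))$, and write $t_*$ and $M_*$ for the
corresponding values.

\begin{theorem}[{\cite[Theorem 3]{MDWB23}, corrected}]\label{thm:hetero}
Assume~\eqref{eq:assume}, let $\mathcal A$ be $(t,M)$-pointwise-robust, and
suppose that
\begin{subequations}
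\begin{gather}
\frac nD\ge c\,\frac{\gamma^2}{\slow^2}\log\Big(\frac{nR\kappa}{\slow\delta}\Big)\log^2n,
\label{eq:sizeA}\\
n\ge M_*,\qquad n\,t_*\ge c\,\gamma^2D\log(n/\delta),\label{eq:sizeB}\\
\frac nD\ge\frac{\gamma^2\sbar^2}{\slow^4}\,L\log^2n.\label{eq:sizeC}
\end{gather}
\end{subequations}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:hetero}
|\tauhat-\tau^*|\lesssim\big\{V_{\xi^*}+V_n(\xi^*;\mathbb B_R)\big\}\sqrt{L/n}+\mathcal H_n.
\end{equation}
For each fixed state $x_0$, we also have
$|\ell_{x_0}(\muhat-\mu^*)|\lesssim V_n(x_0;\mathbb B_R)\sqrt{L/n}$ with
probability at least $1-\delta$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:hetero}.

\paragraph{Comparison with the original statement:}
Condition~\eqref{eq:sizeA} is unchanged. In~\eqref{eq:sizeB}, we have
$\slow^2/2$ in the argument of $M$, and the factor $c\gamma^2$. These are the
values needed by the original proof, though $\slow/2$ and $\gamma$ are printed.
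Condition~\eqref{eq:sizeC} is absent from the original statement. However, the
last step of~\cite[Section 5.4.3]{MDWB23} uses
$n/D\ge(\gamma/\slow)^4L\log^2n$, which implies~\eqref{eq:sizeC} and does not
follow from~\eqref{eq:sizeA}. Appendix~\ref{app:example} shows
that~\eqref{eq:hetero} can fail if~\eqref{eq:sizeC} is dropped.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Consider two instances with targets $\tau_0,\tau_1$ whose single-observation
laws have Hellinger affinity at least $1-\frac1{2n}$. Their $n$-sample densities
satisfy $\int\sqrt{p_0p_1}\ge\frac12$. For any estimator, the Cauchy--Schwarz
inequality gives
\[
\tfrac12|\tau_1-\tau_0|\le\int\big(|\tauhat-\tau_0|+|\tauhat-\tau_1|\big)\sqrt{p_0p_1}
\le2\max_j\big(\E_j|\tauhat-\tau_j|^2\big)^{1/2}.
\]
Hence the minimax risk is at least $(\tau_1-\tau_0)^2/16$. We compare
$(\mu^*,\xi^*)$ with two alternatives.

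\paragraph{Perturbing the regression function:}
Let $f$ be feasible in the definition of $V_n(\nu;\F)$. Then
$(\mu^*+f/2,\xi^*)\in\mathcal N_n$. With Gaussian noise, the affinity is
$\E\exp\{-f^2(U)/(32\sigma^2(U))\}\ge1-\frac1{128n}$, and the target moves by
$\ell_\nu(f)/2$. Taking the supremum over $f$ gives the lower bound
$V_n^2(\nu;\F)/(64n)$, both for $\nu=\xi^*$ and for $\nu=x_0$.

\paragraph{Perturbing the state distribution:}
We may assume $V_{\xi^*}>0$. Set $S:=\zeta/V_{\xi^*}$,
$S':=S\,\mathbf 1\{|S|\le\sqrt n/2\}$ and $h:=(S'-\E S')/\sqrt n$. Then
$|h|\le1$, $\E h=0$ and $\E h^2\le1/n$. Thus $d\xi:=(1+h)\,d\xi^*$ gives
$(\mu^*,\xi)\in\mathcal N_n$, with affinity
$\E\sqrt{1+h}\ge\E[1+h/2-h^2/2]\ge1-\frac1{2n}$. The target moves by
\[
\E[h\zeta]=\frac{V_{\xi^*}}{\sqrt n}\,\E[SS']
\ge\frac{V_{\xi^*}}{\sqrt n}\Big(1-\frac{4\E S^4}{n}\Big)\ge\frac{3V_{\xi^*}}{4\sqrt n}.
\]
So $\mathcal M_n\ge V_{\xi^*}^2/(64n)$, and we average the two lower bounds. \qed

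\subsection{Proof of Theorem~\ref{thm:homo}}\label{sec:homo}

\subsubsection{Auxiliary results}

For any regression estimate $\muhat$, we have
\begin{equation}\label{eq:split}
\ellhat(\muhat)-\tau^*=\big\{\ellhat(\mu^*)-\tau^*\big\}+\ellhat(\muhat-\mu^*).
\end{equation}
We need one lemma for the averaging fold and one for the regression fold.

\begin{lemma}\label{lem:average}
With probability at least $1-\delta/4$,
\[
|\ellhat(\mu^*)-\tau^*|\lesssim V_{\xi^*}\sqrt{L/n}+\kappa RL/n
\quad\text{and}\quad
\dual{\ellhat-\ell_{\xi^*}}{\sbar^2}\lesssim\sbar\sqrt{DL/n}.
\]
\end{lemma}

For the second lemma, fix a constant $v_0>0$ and a deterministic function
$v\ge\max\{v_0,\sigma^2/2\}$. Define
\[
d:=\sup_{\|f\|_v\le1}\frac{\|f\|_\infty^2}{v_0},\qquad N:=\frac{nR\kappa}{\sqrt{v_0}}.
\]
Since $\|f\|_\infty\le\kappa\|f\|_\HH$, we have
\begin{equation}\label{eq:crude}
\frac{\|f\|_\infty^2}{v_0}\le\frac{N^2}n\cdot\frac{\|f\|_\HH^2}{R^2n}.
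\qquad\text{In particular, $d>\tfrac12$ implies $N^2\ge n/2\ge1$.}
\end{equation}

\begin{lemma}\label{lem:ridge}
Suppose that $d\le\frac12$ or $n\ge480\,d\log(N/\delta)$. Fix a bounded linear
functional $\ell$ on $\HH$ and $\eta\in[\delta/(8n),\delta]$. With probability
at least $1-\eta$,
\[
|\ell(\muhat_v-\mu^*)|\lesssim\dual{\ell}{v}\sqrt{\frac{\log(1/\eta)}n}
\bigg[1+\frac\gamma{\sqrt{v_0}}
\min\Big\{1,\sqrt{\frac{d\log(1/\eta)}n}\,\log n\Big\}\bigg].
\]
\end{lemma}

\subsubsection{Main argument}

Take $v\equiv v_0=\sbar^2$, so that $d=D$ by~\eqref{eq:dictionary}. The
hypothesis of Lemma~\ref{lem:ridge} follows from~\eqref{eq:size}. Condition on
the second fold, and apply that lemma to $\ellhat$ with $\eta=\delta/2$:
\[
|\ellhat(\muhat_{\sbar^2}-\mu^*)|\lesssim\dual{\ellhat}{\sbar^2}\sqrt{L/n}\,(1+\Gamma),
\qquad\Gamma:=\frac\gamma\sbar\sqrt{\frac{DL}n}\log n.
\]
By Lemma~\ref{lem:average} and~\eqref{eq:dictionary}, we have
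$\dual{\ellhat}{\sbar^2}\sqrt{L/n}\lesssim\bar V_n\sqrt{L/n}+\mathcal H_n$. If
$D>\frac12$, then $N\ge1$, and~\eqref{eq:size} gives $\Gamma\le1$. If
$D\le\frac12$, then $\dual{\ellhat}{\sbar^2}\le\sbar\sqrt D\le\sbar$, so the
term containing $\Gamma$ is at most $\mathcal H_n$. Lemma~\ref{lem:average} also
bounds the first term of~\eqref{eq:split}, and the theorem follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:average}}

We use two textbook inequalities~\cite[Chapters 2 and 6]{BLM13}. Bernstein's
inequality states that the mean of $n$ i.i.d.\ centered variables, bounded by
$b$ and of variance $s^2$, has absolute value at most $s\sqrt{2x/n}+bx/n$ with
probability at least $1-2e^{-x}$. Since $|\zeta|\le2\kappa R$, this gives the
first claim.

The bounded differences inequality concerns a function of $n$ independent
variables that changes by at most $b$ when one variable is replaced. It states
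that the function exceeds its mean by at most $b\sqrt{nx/2}$, with probability
at least $1-e^{-x}$. By~\eqref{eq:dictionary}, the $\ell_{X_i'}$ are i.i.d.\
vectors of norm at most $\sbar\sqrt D$ in a Hilbert space. Hence
$\dual{\ellhat-\ell_{\xi^*}}{\sbar^2}$ has second moment at most $\sbar^2D/n$,
and differences at most $2\sbar\sqrt D/n$. This gives the second claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:ridge}}

The following lemma takes the place of operator concentration.

\begin{lemma}\label{lem:direction}
Let $T_1,\dots,T_m$ be independent random self-adjoint operators on a separable
Hilbert space. Suppose that $K^{-1}I\preceq T_i\preceq BI$ for some $K,B\ge1$,
and that $\E\ip f{T_if}=\|f\|^2$ for all $f$. For any fixed vector $z$, with
probability at least $1-Ke^{-m/(8B)}$,
\[
\ip zf^2\le\frac{25\|z\|^2}m\sum_{i=1}^m\ip f{T_if}\qquad\text{for all }f.
\]
\end{lemma}

We also need a scalar tail bound.

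\begin{lemma}\label{lem:noise}
Let $W_1,\dots,W_n$ be independent and centered, with variances $\sigma_i^2$ and
$\E e^{\theta W_i}\le e^{\theta^2\gamma^2/2}$ for all $\theta$. For
$w\in\mathbb R^n$ and $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_iw_iW_i\Big|\lesssim\Big(x\sum_iw_i^2\sigma_i^2\Big)^{1/2}
+\gamma\min\big\{\|w\|_2\sqrt x,\ \|w\|_\infty\,x\log n\big\}.
\]
\end{lemma}

\noindent These are proved in the next two subsections. Define operators $T_i$
on $(\HH,\|\cdot\|_v)$, and an empirical inner product, by
\[
\ip f{T_ih}_v:=\frac{f(U_i)h(U_i)}{v(U_i)}+\frac{\ip fh_\HH}{R^2n},\qquad
\ip fh_n:=\frac1n\sum_{i=1}^n\ip f{T_ih}_v.
\]

\paragraph{The design:}
We claim that with probability at least $1-\eta/2$,
\begin{equation}\label{eq:design}
|\ell(f)|\le5\dual{\ell}{v}\|f\|_n\quad\text{and}\quad
\max_if^2(U_i)\le50\,d\,v_0\|f\|_n^2\qquad\text{for all }f\in\HH.
\end{equation}
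If $d\le\frac12$, then $\E[f^2(U)/v(U)]\le\frac12\|f\|_v^2$. So
$\|f\|_v^2\le2\|f\|_\HH^2/(R^2n)\le2\|f\|_n^2$, and~\eqref{eq:design} always holds.

If $d>\frac12$, then by~\eqref{eq:crude}, Lemma~\ref{lem:direction} applies with
$B=1+d\le3d$ and $K=1+N^2/n\le3N^2/n$. Apply it once to the vector representing
$\ell$. For each $i$, apply it again conditionally on $U_i$, to the operators
$(T_j)_{j\ne i}$ and the functional $f\mapsto f(U_i)$, whose norm is at most
$\sqrt{dv_0}$. Restoring the nonnegative $i$th summand and using $n-1\ge n/2$
gives~\eqref{eq:design}. The total failure probability is at most
\[
(n+1)Ke^{-n/(48d)}\le5N^2(\delta/N)^{10}\le\frac{\delta}{16n}\le\frac\eta2,
\]
where we used $N^2\ge n/2\ge1$ and $\delta\le\frac12$.

\paragraph{The error:}
Fix a design satisfying~\eqref{eq:design}, and write $\ell=\ip g\cdot_n$ with
$g\in\HH$. Since $\|g\|_n^2=\ell(g)$, we have $\|g\|_n\le5\dual{\ell}{v}$. The
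normal equations for $\muhat_v$, tested against $g$, give
\[
\ell(\muhat_v-\mu^*)=\sum_{i=1}^nw_iW_i-\frac{\ip{\mu^*}g_\HH}{R^2n},
\qquad w_i:=\frac{g(U_i)}{n\,v(U_i)}.
\]
The last term has absolute value at most $\|g\|_\HH/(Rn)\le\|g\|_n/\sqrt n$. By
the definition of $\|g\|_n$ and by~\eqref{eq:design}, the weights satisfy
\[
\sum_iw_i^2\,v(U_i)\le\frac{\|g\|_n^2}n,\qquad
\|w\|_\infty\le\sqrt{\frac{50d}{v_0}}\,\frac{\|g\|_n}n.
\]
Since $\sigma^2\le2v$ and $v_0\le v$, Lemma~\ref{lem:noise} with
$x=\log(4/\eta)$ finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:direction}}

We may assume that $\|z\|=1$ and $Ke^{-m/(8B)}\le1$. We will write $z$ as a
combination of vectors $T_ie_i$ with small coefficients, plus a tiny residual.
Let $\psi(s):=ms/8+B\log s$. Starting from $r_0:=z$, and writing
$s_i:=\|r_i\|$, define
\[
e_i:=\frac{r_{i-1}}{s_{i-1}},\qquad
\alpha_i:=\frac1{\psi'(s_{i-1})},\qquad
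r_i:=r_{i-1}-\alpha_iT_ie_i,\qquad
y_i:=\ip{e_i}{T_ie_i}\in[0,B].
\]
We have $\alpha_i\le8/m$ and $\alpha_iB<s_{i-1}$; in particular $r_i\ne0$. Since
$\|T_ie_i\|^2\le By_i$,
\[
s_i^2\le s_{i-1}^2-2\alpha_is_{i-1}y_i+\alpha_i^2By_i
\le s_{i-1}^2-\alpha_is_{i-1}y_i,
\qquad\text{so}\qquad s_i\le s_{i-1}-\tfrac12\alpha_iy_i.
\]
By concavity of $\psi$, it follows that $\psi(s_i)\le\psi(s_{i-1})-y_i/2$. Both
inequalities telescope, giving
\begin{equation}\label{eq:telescope}
\sum_i\alpha_i^2y_i\le\frac8m\sum_i\alpha_iy_i\le\frac{16}m,\qquad
B\log s_m\le\psi(s_m)\le\frac m8-\frac12\sum_iy_i.
\end{equation}

The unit vector $e_i$ is determined by $T_1,\dots,T_{i-1}$, so $y_i$ has
conditional mean one. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $y_i^2\le By_i$,
we get $\E[e^{-y_i/(2B)}\mid T_1,\dots,T_{i-1}]\le e^{-3/(8B)}$. Markov's
inequality then gives $\PP(\sum_iy_i\le m/2)\le e^{-m/(8B)}$. Outside this
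event, \eqref{eq:telescope} yields $s_m\le e^{-m/(8B)}\le1/K$.

Finally, take any $f$ and set $Q:=\frac1m\sum_i\ip f{T_if}\ge\|f\|^2/K$. We have
$z=\sum_i\alpha_iT_ie_i+r_m$ and $\ip{T_ie_i}f^2\le y_i\ip f{T_if}$. Therefore
\[
|\ip zf|\le\Big(\sum_i\alpha_i^2y_i\Big)^{1/2}\sqrt{mQ}+s_m\|f\|\le4\sqrt Q+\sqrt Q,
\]
as claimed. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}

Let $S:=\sum_iw_iW_i$. Markov's inequality for $e^{\pm\theta S}$ gives
$|S|\le\gamma\|w\|_2\sqrt{2x}$ with probability at least $1-2e^{-x}$. This
settles the case where the first entry of the minimum is smaller.

For the other case, put $p:=1+\log n$ and $s^2:=\sum_iw_i^2\sigma_i^2$. Every
real $y$ satisfies $e^y\le1+y+y^2+e^{py}/n$: the polynomial suffices for $y\le1$,
and the last term suffices for $y>1$. For
$|\theta|\le\theta_0:=(p\gamma\|w\|_\infty)^{-1}$, it follows that
\[
\E e^{\theta S}\le\prod_i\big(1+\theta^2w_i^2\sigma_i^2+\sqrt e/n\big)\le e^{\theta^2s^2+2}.
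\]
So for $0<\theta\le\theta_0$, we have $|S|\le\theta s^2+(x+2)/\theta$ with
probability at least $1-2e^{-x}$. Choose $\theta=\min\{\theta_0,\sqrt x/s\}$. \qed

\subsection{Proof of Theorem~\ref{thm:hetero}}\label{sec:hetero}

We apply Lemma~\ref{lem:ridge} twice, first to the pilot estimate and then to
the weighted estimate.

\paragraph{Stage I:}
Let $b:=\widetilde\mu-\mu^*$. By~\eqref{eq:sizeA}, Lemma~\ref{lem:ridge} applies
with $v\equiv v_0=\sbar^2$. Use it with $\eta=\delta/(8n)$ for evaluation at each
point $U_i$ of the second fold, bounding the minimum by one. With probability at
least $1-\delta/8$, we get $\max_ib^2(U_i)\lesssim\gamma^2D\log(n/\delta)/n$, and
so $\max_ib^2(U_i)\le t_*$ by~\eqref{eq:sizeB}. On this event, every $Z_i$ equals
\[
Z_i^\circ:=\big(W_i-b_\circ(U_i)\big)^2,\qquad\text{where }
b_\circ:=b\,\mathbf 1\{b^2\le t_*\}.
\]

\paragraph{Stage II:}
Given the first fold, the pairs $(U_i,Z_i^\circ)$ are i.i.d., and we check that
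they satisfy~\eqref{eq:robust}. The conditional bias is $b_\circ^2(U_i)\le t_*$.
For the Orlicz norm, let $s:=4(\gamma^2+t_*)$, and write
$e^{y^2/s}=\E e^{\sqrt{2/s}\,yG}$ with $G$ standard normal. Integrating over
$W_i$ and then over $G$ gives
\[
\E[e^{Z_i^\circ/s}\mid U_i]\le\Big(1-\frac{2\gamma^2}s\Big)^{-1/2}
\exp\Big(\frac{b_\circ^2(U_i)}{s-2\gamma^2}\Big)\le\sqrt2\,e^{1/4}<2.
\]
Let $\sigma_\circ^2$ be the output of $\mathcal A$ on these pairs. Set
$v:=\sigma_\circ^2$ wherever $|\sigma_\circ^2-\sigma^2|\le\slow^2/2$, and
$v:=\sigma^2$ elsewhere. Then $v$ depends only on the first two folds, and
$\frac12\sigma^2\le v\le\frac32\sigma^2$. By robustness and a union bound, $v$
agrees with $\sigma_\circ^2$ on the whole third fold with probability at least
$1-\delta/2$. Hence $\muhat=\muhat_v$ with probability at least $1-5\delta/8$.

\paragraph{Stages III and IV:}
Take $v_0:=\slow^2/2$. By~\eqref{eq:dictionary}, we have $d\le3\sbar^2D/\slow^2$.
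If $d>\frac12$, then $N/\delta\ge2$, so that
$\log(N/\delta)\le2\log(nR\kappa/(\slow\delta))$. Thus~\eqref{eq:sizeA} implies
the hypothesis of Lemma~\ref{lem:ridge}. For $\eta=\delta/8$,
condition~\eqref{eq:sizeC} bounds the square bracket in that lemma by a
universal constant. Therefore, for any $\ell$ that is fixed once the other three
folds are given,
\[
|\ell(\muhat_v-\mu^*)|\lesssim\dual{\ell}{\sigma^2}\sqrt{L/n}
\qquad\text{with probability at least }1-\delta/8.
\]
Taking $\ell=\ell_{x_0}$ and using~\eqref{eq:dictionary} proves the one-point
claim. For~\eqref{eq:hetero}, take $\ell=\ellhat$, note that
\[
\dual{\ellhat}{\sigma^2}\le2V_n(\xi^*;\mathbb B_R)+\dual{\ellhat-\ell_{\xi^*}}{\sbar^2},
\]
and combine~\eqref{eq:split} with Lemma~\ref{lem:average}. The failure
probabilities sum to $(\frac58+\frac18+\frac14)\delta=\delta$. \qed

\section{Discussion}

The optimality result of~\cite{MDWB23} does not require a uniform comparison
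between empirical and population covariances. It is enough to control the target
functional and the $n$ leave-one-out evaluation functionals, and each of these
reduces to a scalar sum. In exchange, Lemma~\ref{lem:direction} gives a fixed
constant, where operator concentration gives one tending to one. It therefore
suits results stated up to universal constants, and does not by itself give
exact asymptotic efficiency.

The proof of Lemma~\ref{lem:direction} uses independence only through the
conditional mean of $y_i$. It may thus be useful for adaptively collected data,
a setting raised in~\cite{MDWB23}, although the leave-one-out step would need a
substitute there.

\appendix
\section{Failure of the heteroskedastic bound without condition~\eqref{eq:sizeC}}
\label{app:example}

This appendix is not used in the proofs above. The idea is that a rare outlier
in a region of low variance receives a very large weight.

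\paragraph{Construction:}
Let $k$ be a large integer, and set $n=k^7$ and $\delta=k^{-9}$. Take independent
$X,A\in\{0,1\}$ with $\PP(X=0)=k^{-2}$ and $\PP(A=1)=k^{-4}$. Let
$\omega(\cdot\mid x)$ be the point mass at $1$, let the kernel be $aa'$, and let
$\mu^*=0$. The variance depends only on the state, with $\sigma^2(0)=k^{-2}$ and
$\sigma^2(1)=1$. Given $U$, the outcome equals $\pm1$ with probability
$\sigma^2(X)/2$ each, and is zero otherwise. We may take
$R=\kappa=\gamma=\sbar=1$ and $\slow=1/k$. Then $D\le k^4$, $V_{\xi^*}=0$ and
$V_n(\xi^*;\mathbb B_1)\le k^2$. So the right side of~\eqref{eq:hetero} is
$O(k^{-3/2}\sqrt{\log k})$.

Let $\mathcal A$ average the $Z_i$ within each state. A given state occurs at
least $n/(2k^2)$ times, except with probability $e^{-n/(8k^2)}$. For
$\varepsilon\le1$, the sub-exponential Bernstein inequality states that a mean of
$m$ i.i.d.\ variables of $\psi_1$-norm at most $6$ deviates by more than
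$\varepsilon/2$ with probability at most $2e^{-m\varepsilon^2/c}$. Hence
$\mathcal A$ is robust with $t=\varepsilon/2$ and
$M=O(k^2\varepsilon^{-2}\log(4/\eta))$. Conditions~\eqref{eq:sizeA}
and~\eqref{eq:sizeB} therefore hold for large $k$, as do their printed versions
in~\cite{MDWB23}.

\paragraph{The error:}
With sums taken over the third fold,
\[
\tauhat=\frac{\sum_iA_iY_i/\widehat\sigma^2(X_i)}{1+\sum_iA_i/\widehat\sigma^2(X_i)}.
\]
The analysis of Stages I and II did not use~\eqref{eq:sizeC}. It shows that
$\frac12\sigma^2\le\widehat\sigma^2\le\frac32\sigma^2$ at both states with
probability at least $\frac12$. Fix such a $\widehat\sigma^2$. The sum
$\sum_{i\ge2}A_i/\widehat\sigma^2(X_i)$ has mean at most $4k^3$. By Markov's
inequality and the symmetry of the outcomes, with probability at least $\frac14$
this sum is at most $8k^3$ and $\sum_{i\ge2}A_iY_i/\widehat\sigma^2(X_i)\ge0$.
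Independently, $(X_1,A_1,Y_1)=(0,1,1)$ with probability $k^{-8}/2$. Thus, with
probability at least $k^{-8}/16>\delta$,
\[
\tauhat-\tau^*\ge\frac{2k^2/3}{1+2k^2+8k^3}\ge\frac1{17k}.
\]
For large $k$, this contradicts~\eqref{eq:hetero}.

\end{document}
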